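\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Minimal-norm memorization and weight decay]{Minimal-Norm Memorization and an All-or-Nothing Law for Weight Decay in Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the smallest sum of squared parameters with which a ReLU multilayer perceptron of width $w\ge2$ and depth $L$ memorizes every set of $N$ points of the unit ball of $\R^d$ with separation $\delta$ and $M$ classes. Under a nearly necessary condition on the size of the network, it equals
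\[
L\,2^{\Theta(k/L)},\qquad k=\log\frac{NM}{\delta}+\frac{N\log M}{w^2L},
\]
with absolute constants. When the depth is free, the minimum is of order $\log(NM/\delta)+\sqrt{N\log M}/w$.

We then identify the depth at which weight decay stops preventing overfitting. Beyond $L_*=\log(N/\delta)+\sqrt N/w$, every global minimizer of the regularized square loss either has all its weight matrices equal to zero or nearly interpolates the data. This holds for all labels in $[0,1]$ and all regularization parameters $\lambda$, and the transition takes place where $\lambda L$ equals the variance of the labels. For polynomially separated data the depth $L_*$ is sharp: below it, weight decay recovers a signal from noisy labels.
\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Motivation and summary of the main results}
A model $\phi_\theta$ memorizes a dataset $\{x_i,y_i\}_{i=1}^N$ when it sends each input $x_i$ to its label $y_i$. For a deep network this is a problem of simultaneous controllability, with the parameters $\theta$ as controls. Most of the literature asks how many parameters are needed. Training with weight decay, however, penalizes their Euclidean norm. What such training memorizes is therefore decided by the \emph{cost} of the control.

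Hern\'andez and Zuazua \cite{HZ} made this connection explicit. They memorize $N$ points with $M$ classes using width $2$ and depth $2N+4M-1$, estimate the norm of their parameters, and deduce bounds for the regularized training problem. For fixed $M$, their bound on the squared norm is of order $N^2$, with a constant that depends on the separation of the data. This leaves open the true cost, its dependence on the architecture, and the behavior of the minimizers at a given positive regularization. We address these three questions.

\begin{itemize}
\item We find the minimal cost for every width $w\ge2$. In a deep network it consists of one unit per layer, a logarithmic term that pays for separating the data, and the number of label bits per parameter. For the architecture of \cite{HZ} it is $L+\Theta(\log(NM/\delta))$.

\item Every network that transmits a signal pays the first of these terms, and beyond a critical depth the other two are negligible in comparison. We deduce that weight decay then selects either a constant or an approximate interpolant, whether the labels are structured or pure noise.

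\item Below the critical depth, weight decay does separate signal from noise.
\end{itemize}

\subsection{Problem formulation}
Let $\sigma(s)=\max\{0,s\}$ act coordinatewise. As in \cite{HZ}, a network of depth $L$ and width $w$ is a system
\begin{equation}\label{eq:net}
x^0=x\in\R^d,\qquad x^j=\sigma(W_jx^{j-1}+b_j)\in\R^{d_j},\quad j=1,\dots,L,
\end{equation}
with $d_j\le w$ and $d_L=1$. We write $\theta=(W_j,b_j)_{j=1}^L$ and $\phi_\theta(x)=x^L$. The \emph{energy} and the \emph{gain} of $\theta$ are
\[
E(\theta)=\sum_{j=1}^L\bigl(\|W_j\|_F^2+|b_j|^2\bigr),\qquad \Gamma(\theta)=\prod_{j=1}^L\|W_j\|_F .
\]
The map $\phi_\theta$ is $\Gamma(\theta)$-Lipschitz, and the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
E(\theta)\ \ge\ L\,\Gamma(\theta)^{2/L}\ \ge\ L+2\ln\Gamma(\theta).
\end{equation}

Throughout, $N,M,w\ge2$ and $0<\delta\le1/4$. Inputs are \emph{$\delta$-separated} if $|x_i|\le1$ and $|x_i-x_j|\ge\delta$ for $i\ne j$. A network \emph{memorizes} labels $y_i\in\{0,\dots,M-1\}$ if $|\phi_\theta(x_i)-y_i|\le1/4$ for all $i$. It does so \emph{exactly} if $\phi_\theta(x_i)=y_i$. We study
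\[
\cE(w,L)=\sup_{\{x_i,y_i\}}\ \inf\{E(\theta):\ \theta\text{ has width $w$ and depth $L$ and memorizes the data}\},
\]
where the supremum runs over $N$ inputs in $\R^d$ that are $\delta$-separated and over all their labelings. We write $\cE(w)$ when the infimum is also taken over the depth.

\subsection{Statement of the main results and strategies of the proofs}

\subsubsection{The cost of finite sample memorization}

\begin{theorem}[Minimal-norm memorization]\label{th:main}
There are absolute constants $C_0,C,c>0$ with the following property. Set
\[
k=\log\frac{NM}{\delta}+\frac{N\log M}{w^2L},
\]
and assume that
\begin{equation}\label{eq:size}
L\ge C_0\Bigl(1+\frac{k}{\log w}\Bigr).
\end{equation}
Then $\cE(w,L)\le L\,2^{Ck/L}$. This bound holds with exact memorization if $w\ge3$, or $M=2$, or $L\ge2N$. If in addition $N\le\delta^{-d}$, then
\[
L\,2^{ck/L}\le\cE(w,L)\le L\,2^{Ck/L}.
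\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $N\le\delta^{-d}$ and
\[
L_M=\log\frac{NM}{\delta}+\frac{\sqrt{N\log M}}{w}.
\]
Then $\cE(w)\asymp L_M$. Moreover, for all $L\ge CL_M$,
\[
\cE(w,L)-L\ \asymp\ \log\frac{NM}{\delta}+\frac{N\log M}{w^2L}.
\]
\end{corollary}

\begin{remark}\leavevmode
\begin{itemize}
\item No constant depends on $d$. The assumption $N\le\delta^{-d}$ only leaves room for the data, since there are no $\delta$-separated inputs when $N>(3/\delta)^d$.

\item Take $w=2$ and $L=2N+4M-1$, as in \cite{HZ}, and suppose that $\log(NM/\delta)\le cN$. The worst-case energy of exact memorization is then $L+\Theta(\log(NM/\delta))$. For two classes, a better choice of depth lowers it to $\Theta(\sqrt N+\log(1/\delta))$.

\item Condition \eqref{eq:size} is close to what memorization requires at any norm. Let $d=1$, $M=2$ and $\delta=1/N$. Counting linear pieces gives $(w+1)^L\ge N-1$, and the VC bound of \cite{BHLM} gives $N\le Cw^2L^2\log(wL)$. Up to constants, this is \eqref{eq:size} with $\log(wL)$ in place of $\log w$.
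\end{itemize}
\end{remark}

\emph{Strategy of proof of Theorem \ref{th:main}.} An energy close to $L$ leaves room for only one neuron per layer to work at full strength. We therefore keep a single scalar as the state. The other neurons have tiny weights, and they write tiny perturbations on this scalar. Five sawtooth maps do all the amplification. The first four give each input its own address, and the last turns the perturbations into labels. For the lower bound, we count the labelings available at a given gain.

\subsubsection{Implications for neural network training}
Given labels $y_i\in[0,1]$ and $\lambda>0$, consider the functional
\[
\mathcal J_\lambda(\theta)=\lambda E(\theta)+R(\theta),\qquad R(\theta)=\frac1N\sum_{i=1}^N(\phi_\theta(x_i)-y_i)^2,
\]
on networks of width $w$ and depth $L$. This is the training problem of \cite{HZ} with the square loss. It is continuous and coercive, so it has global minimizers. Let $V=\min_{a\in\R}\frac1N\sum_i(y_i-a)^2$ be the variance of the labels, and set
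\[
L_*=\log\frac N\delta+\frac{\sqrt N}{w}.
\]

\begin{theorem}[All or nothing]\label{th:dichotomy}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $L\ge C\varepsilon^{-1}\log(1/\varepsilon)\,L_*$. For all $\delta$-separated inputs, all labels in $[0,1]$ and all $\lambda>0$, every global minimizer $\theta$ of $\mathcal J_\lambda$ satisfies
\[
\text{\rm(a)}\quad W_1=\dots=W_L=0\qquad\text{or}\qquad\text{\rm(b)}\quad R(\theta)\le\varepsilon .
\]
Alternative {\rm(a)} holds if $\lambda L>V+\varepsilon$, and {\rm(b)} holds if $\lambda L<V-\varepsilon$. Furthermore,
\[
\bigl|\min\mathcal J_\lambda-\min\{V,\lambda L\}\bigr|\le\varepsilon\qquad\text{for all }\lambda\le\varepsilon .
\]
\end{theorem}

Thus no choice of $\lambda$ makes a global minimizer fit the signal and leave the noise. When $w\ge\sqrt N$, this already happens at logarithmic depth. At smaller depths the conclusion is the opposite.

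\begin{theorem}[Denoising below the critical depth]\label{th:denoise}
For each $0<\varepsilon\le1/2$ there is $c_\varepsilon>0$ with the following property. Let $|x_i|\le1$ and $d\le wL$. Let $f$ be computed by a network of width $w$, depth $L$ and energy at most $2L$. Suppose that $s\le f(x_i)\le1-s$ for some $s\ge0$, and let $y_i=f(x_i)+s\xi_i$, where the $\xi_i$ are independent uniform signs. If
\[
L\le c_\varepsilon\Bigl(\log N+\frac{\sqrt N}{w}\Bigr)\qquad\text{and}\qquad\lambda=\frac\varepsilon L,
\]
then any choice of global minimizers $\theta=\theta(\xi)$ of $\mathcal J_\lambda$ satisfies
\[
\EE\,\frac1N\sum_{i=1}^N\bigl(\min\{\phi_\theta(x_i),1\}-f(x_i)\bigr)^2\le3\varepsilon .
\]
\end{theorem}

\begin{remark}[Sharpness of $L_*$]
Take equispaced inputs in $[-1,1]$, so that $L_*\asymp\log N+\sqrt N/w$. Let $f(x)=(2+x)/4$, $s=1/4$ and $\varepsilon=10^{-3}$. The values $f(x_i)$ have variance at least $1/48$. By Theorem \ref{th:denoise}, for some signs there is a nonconstant minimizer with $R\ge(1/4-\sqrt{3\varepsilon})^2>0.03$. Hence the dichotomy fails for $L\le cL_*$, at every width.
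\end{remark}

\subsection{Related work}\leavevmode

\noindent\textbf{Finite sample memorization.} Yun, Sra and Jadbabaie \cite{YSJ} memorize $N$ points with two hidden layers of width $O(\sqrt N)$. For separated data and fixed $M$, Park, Lee, Yun and Shin \cite{PLYS} use $O(N^{2/3}+\log(1/\delta))$ parameters. Vardi, Yehudai and Shamir \cite{VYS} reach width $12$ and depth $\sqrt N$, up to logarithmic factors, with weights of about $\sqrt N$ bits. They also show how to trade bits against parameters. Yang and Yang \cite{YY} obtain $w^2L^2$ of order $N$, again up to logarithmic factors. Siegel \cite{S} shows that $\Omega(N)$ parameters are needed when $\delta$ is exponentially small in $N$. These results measure size, and none of them determines the energy.

\smallskip
\noindent\textbf{Parameter norms and weight decay.} For two-layer networks, the total weight needed for memorization is studied in \cite{BELM}. For deep networks, Timor, Vardi and Shamir \cite{TVS} and Jacot \cite{J1,J2} exploit \eqref{eq:amgm} together with the padding of a network by scalar layers. Their arguments give energy $L+O(1)$ as $L\to\infty$ for a fixed dataset and a sufficiently wide network. The work \cite{J1} also relates the appearance of rank-one interpolants of vector-valued data to a depth logarithmic in $N$. Ziyin and Ueda \cite{ZU} found first-order transitions in $\lambda$ for deep linear networks. Golowich, Rakhlin and Shamir \cite{GRS} bound the Rademacher complexity of networks in terms of the gain.

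\subsection{Our contribution}
To our knowledge, Theorem \ref{th:main} is the first two-sided estimate of the cost of memorization that is uniform in the sample size, the number of classes, the separation, the width and the depth. This uniformity is what locates the critical depth $L_*$. As a by-product, condition \eqref{eq:size} removes the logarithmic losses from the size bounds of \cite{VYS,YY}.

Several ingredients are borrowed. Iterated sawtooth maps come from Telgarsky \cite{T}, and Lemma \ref{lem:hash} is a real-variable form of universal hashing \cite{CW}. The quantitative projection lemma appears in \cite{PLYS,VYS}. The storage of order $w^2$ values in boundedly many layers goes back to \cite{YSJ,DDFHP}; see also \cite{N}. Fitting labels along a dense line on a torus is used by Yarotsky \cite{Y}. Lemma \ref{lem:complexity}(iii) and Step 2 of Section \ref{sec:lower} adapt arguments of \cite{GRS} to networks with biases.

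The new point of the construction is that four near-identity maps attach a different monomial of degree four to each input. This makes the states quantitatively independent over $\Z$, so that one parameter can steer many points at the information-theoretically optimal precision.

\subsection{Outline}
Section \ref{sec:prelim} introduces the building blocks, and Section \ref{sec:sketch} explains how they fit together. The upper and lower bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}, and the training theorems in Section \ref{sec:training}. Section \ref{sec:open} lists open problems. Two technical proofs are in the appendices.

\subsection{Notation}
We write $\log$ for the logarithm in base $2$ and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We fix
\[
T(s)=\dist(s,2\Z),\qquad \gamma=\frac1{8N^2}.
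\]
The sawtooth $T$ takes values in $[0,1]$, has slope $\pm1$ between consecutive integers, and satisfies $T(s)\equiv\pm s\pmod 2$. We call $z_1,\dots,z_N$ \emph{well spread} if they lie in $[\gamma,1-\gamma]$ and their mutual distances are at least $\gamma$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Folding and storage blocks}
A \emph{block} is a network \eqref{eq:net} with scalar input. The \emph{excess} of a network is its energy minus its depth. Depths and excesses add under composition. The layer $z\mapsto\sigma(z)$ has zero excess, so any network can be padded to a larger depth without changing its output, its excess or its gain.

\begin{lemma}[Folding]\label{lem:fold}
Let $p\ge2$ and $\ell\ge1$ be integers, and let $a,b\ge0$ satisfy $a+b\le p^\ell$. On $[0,1]$, the map $z\mapsto T(az+b)$ is computed by a block of width $p$, depth $2\ell+1$ and energy at most $6\ell p^3$.
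\end{lemma}

\begin{proof}
The first layer computes $(az+b)/p^\ell\in[0,1]$ with energy at most $1$. On $[0,1]$,
\[
T(pz)=p\,\sigma(z)+2p\sum_{j=1}^{p-1}(-1)^j\sigma(z-j/p).
\]
This takes two layers and energy at most $2p+4p^3\le5p^3$. Apply this map $\ell$ times and use $T(pT(s))=T(ps)$.
\end{proof}

Maps close to the identity have almost no excess, even when they have many knots.

\begin{lemma}\label{lem:near}
Let $0<\alpha\le1/2$. Let $S$ be continuous and piecewise affine on $[0,1]$, with $S(0)=0$, with $K$ interior knots, and with slopes in $[1-\alpha,1+\alpha]$. Then $S$ is computed by a block of width $2$, depth $K+2$ and excess at most $30\alpha(K+2)$.
\end{lemma}

\begin{proof}
Let $0=u_0<u_1<\dots<u_K$ be the knots. Let $s_j$ be the slope to the right of $u_j$, and put $s_{-1}=1$. Then $S=f_K\circ\dots\circ f_0$, where
\[
f_j(z)=z+c_j\sigma(z-S(u_j)),\qquad c_j=s_j/s_{j-1}-1,\qquad|c_j|\le4\alpha .
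\]
Put $\tau=\sqrt\alpha$, $v_0=z$ and $v_{j+1}=f_j(v_j)\ge0$. For $0\le j\le K$, layer $j+1$ holds $v_j$ and $e_j=\tau\sigma(v_j-S(u_j))$. The update is
\[
v_{j+1}=\sigma\bigl(v_j+\tau^{-1}c_je_j\bigr),\qquad e_{j+1}=\sigma\bigl(\tau v_j+c_je_j-\tau S(u_{j+1})\bigr),
\]
and the last layer holds $v_{K+1}$ alone. Each layer has energy at most $1+16\alpha+\alpha+16\alpha^2+4\alpha\le1+30\alpha$.
\end{proof}

The next lemma, proved in Appendix \ref{app:storage}, uses the full width.

\begin{lemma}[Storage]\label{lem:store}
There is an absolute constant $C_1$ such that $\eta=N^{-C_1}$ is at most $\gamma^4/120$ and has the following property. Split $N$ well-spread points into $K$ nonempty cells of consecutive points. Let $I_h$ be the closed $\gamma/3$-neighborhood of the convex hull of the $h$-th cell. For every $t\in[0,1]^K$ there is a block of width $w$, depth at most $4+400K/w^2$ and excess at most $1$ that acts as
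\[
z\longmapsto(1+\eta t_h)\,z\qquad\text{for }z\in I_h,\quad h=1,\dots,K.
\]
\end{lemma}

\subsection{Projection and scattering lemmas}

\begin{lemma}\label{lem:proj}
For $\delta$-separated inputs there is a unit vector $v$ with $|v\cdot(x_i-x_j)|\ge\delta/N^3$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in the span of the inputs. The probability that $|g\cdot(x_i-x_j)|<\delta/N^2$ for some pair is at most $\frac12\sqrt{2/\pi}<\frac12$. The probability that $|g|^2>2N$ is at most $\frac12$. Choose $g$ outside both events and take $v=g/|g|$.
\end{proof}

\begin{lemma}[Scattering]\label{lem:hash}
Let $z_1,\dots,z_N\in[0,1]$ have mutual distances at least $\rho>0$. Let $\mathcal P$ be a set of pairs of distinct indices, and let $P\ge1$. There are $a\in[0,2/\rho]$ and $b\in[0,2]$ such that the points $z_i'=T(az_i+b)$ are well spread and at most $6|\mathcal P|/P$ pairs of $\mathcal P$ satisfy $|z_i'-z_j'|\le1/P$.
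\end{lemma}

\begin{proof}
Choose $a$ and $b$ independently and uniformly. If $|z_i'-z_j'|\le u$, then either $a(z_i-z_j)$ or $a(z_i+z_j)+2b$ lies within $u$ of $2\Z$. The first quantity is uniform on an interval of length at least $2$, and the second is uniform modulo $2$. Hence
\[
\mathbb P(|z_i'-z_j'|\le u)\le2u+u=3u .
\]
Each $z_i'$ is uniform on $[0,1]$. The points therefore fail to be well spread with probability at most $\frac32\gamma N^2+2\gamma N<\frac12$. By Markov's inequality, the second requirement fails with probability at most $\frac12$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $Q(t_1,\dots,t_r)$ be affine in each variable, and suppose that the coefficient of $t_1\cdots t_r$ has modulus at least $\kappa>0$. If $t$ is uniform on $[0,1]^r$, then $\mathbb P(|Q(t)|<\kappa s^r)\le2rs$ for all $s>0$.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Write $Q=t_rQ_1+Q_0$, where $Q_0$ and $Q_1$ do not involve $t_r$. By induction, $|Q_1|\ge\kappa s^{r-1}$ outside an event of probability at most $2(r-1)s$. When this inequality holds, the values of $t_r$ with $|Q|<\kappa s^r$ lie in an interval of length at most $2s$.
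\end{proof}

\section{Sketch of the proof of Theorem \ref{th:main}: a model case}\label{sec:sketch}

Suppose first that the network can afford one knot per data point. Let the $z_i$ be well spread, let $y_i\in[0,1]$, and take $\Lambda=1000N^3$. The map $z\mapsto T(\Lambda z)$ takes every value of $[0,1]$ on each interval of length $2/\Lambda$. It therefore suffices to move each $z_i$ by at most $2/\Lambda$ and then to fold. These displacements are much smaller than the gaps between the points, so Lemma \ref{lem:near} performs them with excess at most $1$. The fold costs $O(\log N)$.

With only $P\ll N$ knots, a whole cell of $n\approx N/P$ points must be steered by one slope $u$. As $u$ varies, the vector $(uz_1,\dots,uz_n)$ traces a line on an $n$-dimensional torus. We need this line to be $\varepsilon$-dense by the time $u$ reaches $N^{O(1)}\varepsilon^{-O(n)}$. This fails if the $z_i$ satisfy a short integer relation, as equispaced points do. We destroy all such relations beforehand, with four rounds of folding and perturbation.

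\section{Proof of Theorem \ref{th:main}: the upper bound}\label{sec:upper}

We first treat real labels, which are also needed for the training problem.

\begin{proposition}\label{prop:real}
There is an absolute constant $C_0'$ with the following property. Let the inputs be $\delta$-separated, let $y_i\in[0,1]$ and $0<\varepsilon\le1/2$, and assume that
\[
L\ge C_0'\Bigl(1+\frac{k_\varepsilon}{\log w}\Bigr),\qquad\text{where}\quad k_\varepsilon=\log\frac{N}{\delta\varepsilon}+\frac{N\log(1/\varepsilon)}{w^2L}.
\]
Then some network of width $w$, depth at most $L/2$ and excess at most $Ck_\varepsilon2^{Ck_\varepsilon/L}$ satisfies $|\phi_\theta(x_i)-y_i|\le\varepsilon$ for all $i$.
\end{proposition}

After padding to depth $L$, a network with this excess has energy at most
\begin{equation}\label{eq:pad}
L+Ck_\varepsilon2^{Ck_\varepsilon/L}\le L\,(1+Ck_\varepsilon/L)\,2^{Ck_\varepsilon/L}\le L\,2^{3Ck_\varepsilon/L}.
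\end{equation}

We prove the proposition in Sections \ref{ss:address}--\ref{ss:cost}. Set
\[
P=\lfloor w^2L/8000\rfloor,\qquad n=\lceil N/P\rceil .
\]
The hypothesis gives $N\le w^2L^2\log w/C_0'\le(w^2L)^2/C_0'$. For $C_0'$ large we thus have
\begin{equation}\label{eq:P}
P\ge w^2L/16000\ge6\sqrt N .
\end{equation}

\subsection{Giving each input an address}\label{ss:address}
With $v$ from Lemma \ref{lem:proj}, the first layer computes $z_i^0=(1+v\cdot x_i)/2\in[0,1]$. Its energy is $1/2$, and the $z_i^0$ have mutual distances at least $\delta/(2N^3)$.

Let $\mathcal P_0$ be the set of all pairs of distinct indices. For $r=1,\dots,4$, apply Lemma \ref{lem:hash} to the points $z_i^{r-1}$ and the set $\mathcal P_{r-1}$. This gives well-spread points
\[
z_i^r=T_r(z_i^{r-1}),\qquad T_r(z)=T(a_rz+b_r').
\]
Let $\mathcal P_r$ consist of the pairs of $\mathcal P_{r-1}$ with $|z_i^r-z_j^r|\le1/P$. The slopes satisfy
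\begin{equation}\label{eq:slopes}
a_1\le4N^3/\delta,\qquad\gamma\le a_r\le2/\gamma\quad(r=2,3,4).
\end{equation}
The lower bound holds because $T_r$ sends two points of $[0,1]$ to points at distance at least $\gamma$.

By \eqref{eq:P}, $|\mathcal P_4|\le(6/P)^4N^2/2<1$, so $\mathcal P_4$ is empty. Put $h_r(i)=\lceil Pz_i^r\rceil\in\{1,\dots,P\}$. It follows that
\begin{equation}\label{eq:address}
\text{the addresses }\bigl(h_1(i),h_2(i),h_3(i),h_4(i)\bigr),\quad i=1,\dots,N,\quad\text{are pairwise distinct.}
\end{equation}

\subsection{Removing integer relations}
For $r\le4$, the level sets of $h_r$ split the points $z_i^r$ into at most $P$ cells of consecutive points. Let $S_r$ be the storage block of Lemma \ref{lem:store} for these cells, with parameters $t_{r,h}\in[0,1]$. Split the points $z_i^4$ a second time, into at most $P$ cells $B$ of at most $n$ consecutive points. Let $S_5$ be the corresponding storage block, with parameters $t_B\in[0,1]$. After the first layer, our network is
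\begin{equation}\label{eq:arch}
T(\Lambda\,\cdot)\circ S_5\circ S_4\circ T_4\circ S_3\circ T_3\circ S_2\circ T_2\circ S_1\circ T_1,
\end{equation}
where $\Lambda$ will be chosen below.

Compare the trajectory of $x_i$ with the unperturbed points $z_i^r$. Each storage block increases the deviation by at most $\eta$, and each of $T_2,T_3,T_4$ multiplies it by at most $2/\gamma$. By induction along the network, the deviation before the last fold never exceeds
\[
5\eta(2/\gamma)^3\le\gamma/3 .
\]
The same bound holds for the deviation of the arguments $a_rz+b_r'$, whose unperturbed values are at distance at least $\gamma$ from $\Z$. Consequently, for all values of the parameters, each trajectory stays in $[0,1]$, meets each storage block in the interval of its own cell, and meets each $T_r$ in a fixed affine piece.

Write $t=(t_{r,h})_{r\le4}$, and let $\zeta_i(t)$ be the state of $x_i$ after $S_4$. By the preceding paragraph, $\zeta_i$ depends only on the four variables $t_{r,h_r(i)}$ and is affine in each of them. Its only term of degree four is
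\[
\pm\,\eta^4a_2a_3a_4\,z_i^1\prod_{r=1}^4t_{r,h_r(i)} .
\]
By \eqref{eq:slopes}, the coefficient has modulus at least $\kappa=\eta^4\gamma^4$. By \eqref{eq:address}, different inputs have different monomials.

Hence, for every $m\in\Z^N\setminus\{0\}$, the polynomial $m\cdot\zeta(t)$ has total degree four and contains a monomial of degree four whose coefficient has modulus at least $\kappa$. Freezing the variables outside this monomial does not change that coefficient. Choose the $t_{r,h}$ independently and uniformly in $[0,1]$, and set
\begin{equation}\label{eq:U}
s=\frac{(\varepsilon/2)^n}{10N},\qquad U=\frac1{\kappa s^5},\qquad\Lambda=\frac{2U}\eta .
\end{equation}
Lemma \ref{lem:small} then gives, for every $m\ne0$,
\begin{equation}\label{eq:indep}
\EE\,\min\Bigl\{1,\frac1{U|m\cdot\zeta(t)|}\Bigr\}\le8s+\frac1{U\kappa s^4}=9s .
\end{equation}

\subsection{Mapping to the labels}
Consider the $1$-periodic triangular bump
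\[
\psi(x)=\frac2\varepsilon\,\sigma\Bigl(1-\frac2\varepsilon\dist(x,\Z)\Bigr).
\]
It has mean $1$, and it is the convolution of an even real function with itself. Its Fourier coefficients are therefore nonnegative, and their sum is $\psi(0)=2/\varepsilon$. For a cell $B$ of the fifth partition, define
\[
D_B(t)=\sum_{m\in\Z^B\setminus\{0\}}\Bigl(\prod_{i\in B}\widehat\psi(m_i)\Bigr)\min\Bigl\{1,\frac1{U|m\cdot\zeta(t)|}\Bigr\}.
\]
There are at most $N$ cells, so \eqref{eq:indep} gives $\EE\sum_BD_B\le N(2/\varepsilon)^n\,9s<1$. Fix $t$ such that $D_B(t)<1$ for every $B$.

Put $\alpha_i=(\Lambda\zeta_i-y_i)/2$. Expanding in an absolutely convergent Fourier series and integrating term by term, we obtain
\[
\frac1U\int_0^U\prod_{i\in B}\psi(u\zeta_i+\alpha_i)\,du\ \ge\ 1-D_B(t)\ >\ 0 .
\]
Thus some $u_B\in[0,U]$ satisfies $\dist(u_B\zeta_i+\alpha_i,\Z)<\varepsilon/2$ for all $i\in B$. Choose $t_B=u_B/U$. For $i\in B$, the argument of the last sawtooth in \eqref{eq:arch} is
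\[
\Lambda(1+\eta t_B)\zeta_i=y_i+2(u_B\zeta_i+\alpha_i),
\]
which lies within $\varepsilon$ of $y_i+2\Z$. Since $T$ is $1$-Lipschitz and $T(y_i)=y_i$, the output is within $\varepsilon$ of $y_i$.

\subsection{Depth and energy}\label{ss:cost}
By \eqref{eq:P} and \eqref{eq:U},
\[
\log\Lambda\le C\bigl(\log N+n\log(1/\varepsilon)\bigr)\le Ck_\varepsilon .
\]
Together with \eqref{eq:slopes}, this shows that all five folds are of the form $T(az+b)$ with $a+b\le2^{C_2k_\varepsilon}$. Here $C_2$ is an absolute constant that does not depend on $C_0'$. We enlarge it so that also $2^{C_2k_\varepsilon}\ge\max\{1/\varepsilon,1000N^3\}$. Apply Lemma \ref{lem:fold} with
\[
p=\bigl\lceil2^{100C_2k_\varepsilon/L}\bigr\rceil\ge2,\qquad\ell=\lceil C_2k_\varepsilon/\log p\rceil .
\]
If $C_0'\ge200C_2$, then $p\le\lceil\sqrt w\,\rceil$, and therefore
\begin{equation}\label{eq:budget}
p\le\max\{2,w-1\},\qquad\ell\le L/100+1,\qquad\ell p^3\le Ck_\varepsilon2^{Ck_\varepsilon/L}.
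\end{equation}
The five storage blocks have total depth at most $20+2000P/w^2\le20+L/4$ and total excess at most $5$. For $C_0'$ large, the whole network thus has depth at most $26+10\ell+L/4\le L/2$. Its excess is at most $5+30\ell p^3$. This proves Proposition \ref{prop:real}. \qed

\subsection{Class labels and exact memorization}
Let $y_i\in\{0,\dots,M-1\}$ and $\varepsilon=1/(8M)$. Then $k_\varepsilon\le4k$, so \eqref{eq:size} with $C_0=4C_0'$ allows us to apply Proposition \ref{prop:real} to the targets $(y_i+1/8)/M$. The outputs $z_i$ lie in $[0,1]$ and satisfy
\[
Mz_i\in[y_i,\,y_i+1/4].
\]
Since $2M\le p^\ell$, we can multiply by $M$ using $\ell$ scalar layers of weight $M^{1/\ell}\le p$. The resulting network memorizes the data. Exact memorization is obtained as follows.

\begin{itemize}
\item \emph{The case $w\ge3$.} Before multiplying by $M$, apply $z\mapsto z-T(2Mz)/(2M)$, which sends $z_i$ to $y_i/M$. This is one fold, with an extra neuron carrying $z$, followed by one more layer. It has width $p+1\le w$, depth $2\ell+2$ and energy at most $C\ell p^3$.

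\item \emph{The case $M=2$.} After multiplying by $M$, append the two layers $z\mapsto\sigma(1-\sigma(2-2z))$.

\item \emph{The case $L\ge2N$.} We use the model case of Section \ref{sec:sketch}. Compute the well-spread points $z_i^1$ and take $\Lambda=1000N^3$. Choose $z_i'\in[z_i^1,z_i^1+2/\Lambda]\subset[0,1]$ with $T(\Lambda z_i')=y_i/M$. The piecewise affine map with $0\mapsto0$ and $z_i^1\mapsto z_i'$, continued with slope $1$, has $N$ knots and slopes within $2/(\Lambda\gamma)$ of $1$. Lemma \ref{lem:near} computes it with depth $N+2$ and excess at most $1$. Then apply $T(\Lambda\,\cdot)$ and multiply by $M$. The total depth is $N+5\ell+5$.
\end{itemize}

In every case \eqref{eq:budget} shows that the depth is at most $L$ and the excess is at most $Ck_\varepsilon2^{Ck_\varepsilon/L}$. The upper bound of Theorem \ref{th:main} now follows from \eqref{eq:pad}. \qed

\section{Proof of Theorem \ref{th:main}: the lower bound}\label{sec:lower}

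A \emph{normalized network} is a sequence of maps on the unit ball of the form
\[
g_0(x)=x,\qquad g_j=\sigma(A_jg_{j-1}+\beta_j)-\sigma(\beta_j),
\]
where $\|A_j\|_F\le1$ and each entry of $\beta_j$ is bounded in modulus by the norm of the corresponding row of $A_j$. Each layer is $1$-Lipschitz and fixes the origin, so $|g_j|\le1$. Given points $x_1,\dots,x_N$ of the unit ball and independent uniform signs $\xi_i$, put
\[
\Xi=\Bigl|\sum_i\xi_i\Bigr|,\qquad F_r=\sup\Bigl|\sum_i\xi_i\,g_r(x_i)\Bigr|,
\]
where the supremum runs over normalized networks of depth $r$ and arbitrary widths. The following lemma is proved in Appendix \ref{app:complexity}.

\begin{lemma}\label{lem:complexity}\leavevmode
\begin{enumerate}
\item[(i)] If $\theta$ has width $w$, depth $L$ and gain at most $\Gamma$, then $\phi_\theta=\phi_\theta(0)+\Gamma g_L$ on the unit ball for some normalized network of width $w$.
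\item[(ii)] If $d\le wL$ and $0<\rho\le1$, the scalar maps $g_L$ of width $w$ are covered by $(6L/\rho)^{3w^2L}$ balls of radius $\rho$ in the uniform norm.
\item[(iii)] $F_r$ is nondecreasing in $r$, and $\EE F_r\le6r^{3/2}\sqrt N$ for $r\ge1$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:lower}
Let $N\le\delta^{-d}$ and $wL\ge\log N$. Suppose that every labeling of every $N$ inputs that are $\delta$-separated is memorized by a network of width $w$, depth $L$ and gain at most $\Gamma$. Then $\log\Gamma\ge ck$.
\end{proposition}

\begin{proof}
Let $d'=\lceil\log N/\log(1/\delta)\rceil$, so that $d'\le\min\{d,\log N\}$. Take a maximal $\delta$-separated subset of the unit ball of $\R^{d'}$ containing $x_1=0$ and $x_2=\delta e_1$. The $\delta$-balls around its points cover the unit ball, so it has at least $\delta^{-d'}\ge N$ points. Keep $N$ of them, including $x_1$ and $x_2$. Restricting a network to $\R^{d'}$ does not increase its gain, so we may assume that $d=d'\le wL$.

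\smallskip
\noindent\textbf{Step 1 (Separation).} The labels $y_1=0$ and $y_2=M-1$ force
\[
\Gamma\ge\frac{M-3/2}{\delta}\ge\frac M{4\delta}\ge2 .
\]
Since $M/\delta\ge8$, this gives $\log(M/\delta)\le3\log\Gamma$.

\smallskip
\noindent\textbf{Step 2 (Sample size).} Let $r=\lceil1024\Gamma^3\rceil$. We claim that every scalar normalized network of depth $L$ satisfies
\begin{equation}\label{eq:reduce}
\Bigl|\sum_i\xi_i\,\Gamma g_L(x_i)\Bigr|\le\frac N8+C\Gamma^2F_r .
\end{equation}
This is clear if $L\le r$. It is also clear if $L>r$ and $\prod_{j\le r}\|A_j\|_{\rm op}\le1/(8\Gamma)$, because then $|\Gamma g_L|\le1/8$.

Otherwise, some $j\le r$ has $\|A_j\|_{\rm op}\ge(8\Gamma)^{-1/r}$. The distance from $A_j$ to its best rank-one approximation is then at most
\[
\sqrt{1-(8\Gamma)^{-2/r}}\le\sqrt{2\ln(8\Gamma)/r}\le\frac1{16\Gamma}.
\]
Replacing $A_j$ by this approximation changes $\Gamma g_L$ by at most $1/16$. It produces a map $G(u\cdot g_{j-1})$, where $|u|=1$ and $G$ is $\Gamma$-Lipschitz with $G(0)=0$. Interpolate $G$ on the grid of mesh $1/\lceil16\Gamma\rceil$ in $[-1,1]$. The error is at most $1/16$, and the interpolant has the form
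\[
s\longmapsto\sum_lc_l\bigl(\sigma(s-s_l)-\sigma(-s_l)\bigr),\qquad|s_l|\le1,\qquad\sum_l|c_l|\le C\Gamma^2 .
\]
Each bracket, composed with $u\cdot g_{j-1}$, is a normalized network of depth $j\le r$. This proves \eqref{eq:reduce}.

Now let $\theta$ memorize the labels $y_i=(1+\xi_i)/2$ with gain at most $\Gamma$. Then $\xi_i(\phi_\theta(x_i)-\frac12)\ge\frac14$ for all $i$. Also $|\phi_\theta(0)-\frac12|\le1$, because $x_1=0$. By Lemma \ref{lem:complexity}(i) and \eqref{eq:reduce},
\[
\frac N4\le\Xi+\frac N8+C\Gamma^2F_r
\]
for every choice of signs. Taking expectations gives $\sqrt N\le C\Gamma^{13/2}$. Since $\Gamma\ge2$, we conclude that $\log N\le C\log\Gamma$.

\smallskip
\noindent\textbf{Step 3 (Bits per parameter).} A memorizing network has $\phi_\theta(0)\in[0,M]$. Approximate this value within $1/10$, and approximate $g_L$ within $1/(10\Gamma)$ by Lemma \ref{lem:complexity}(ii). Networks that memorize different labelings differ by at least $1/2$ at some input, so they have different approximations. Hence
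\[
M^N\le10M\,(60L\Gamma)^{3w^2L},\qquad\text{and so}\qquad\frac{N\log M}{w^2L}\le C(\log\Gamma+\log L).
\]
If $L\le N$, Step 2 bounds the right-hand side by $C\log\Gamma$. If $L>N$, then $N\log M/(w^2L)\le\log M\le3\log\Gamma$ by Step 1. Adding the conclusions of the three steps gives $k\le C\log\Gamma$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:main}]
Condition \eqref{eq:size} implies $wL\ge\log N$. For each dataset, the infimum in the definition of $\cE(w,L)$ is attained, since the constraints are closed and $E$ is coercive. By \eqref{eq:amgm}, Proposition \ref{prop:lower} applies with $\Gamma=(\cE(w,L)/L)^{L/2}$. It yields $\cE(w,L)\ge L\,2^{2ck/L}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
If $L\ge3C_0L_M$, then $k\le2L_M\le L$ and \eqref{eq:size} holds. Theorem \ref{th:main} therefore gives $\cE(w,L)-L\asymp k$. Taking $L=\lceil3C_0L_M\rceil$ shows that $\cE(w)\le CL_M$.

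Conversely, let $E>\cE(w)$. A network that memorizes a nonconstant labeling has gain at least $1/4$. If its energy is at most $E$, then \eqref{eq:amgm} bounds its depth by $E+3$ and its gain by $e^{E/2}$. Constant labelings are memorized at any depth with zero gain. Pad all these networks to depth $L'=\lceil E+3+\log N\rceil$. Proposition \ref{prop:lower} gives
\[
E\ge c\log\frac{NM}\delta+c\,\frac{N\log M}{w^2L'} .
\]
The first term shows that $L'\le CE$. The second then gives $E\ge c\sqrt{N\log M}/w$. Hence $E\ge cL_M$.
\end{proof}

\section{Proof of the training theorems}\label{sec:training}

We first show that a minimizer cannot transmit a very weak signal.

\begin{lemma}\label{lem:gap}
Let $L\ge8$, $|x_i|\le1$ and $y_i\in[0,1]$. If $\theta$ minimizes $\mathcal J_\lambda$ and some $W_j$ is nonzero, then $\Gamma(\theta)\ge\min\{1,\lambda^2/36\}$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(\theta)$, $E_W=\sum_j\|W_j\|_F^2>0$, $E_b=\sum_j|b_j|^2$ and $a=\min\{\phi_\theta(0),1\}$. The network whose only nonzero parameter is $b_L=a$ has energy $a^2$ and constant output $a$. Truncating $\phi_\theta$ at $1$ does not increase its error, and $|\min\{\phi_\theta,1\}-a|\le\Gamma$ on the unit ball. So the constant network has error at most $R(\theta)+2\Gamma$. Minimality of $\theta$ gives
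\[
\lambda(E_W+E_b-a^2)\le2\Gamma .
\]
By \eqref{eq:net} and the Cauchy--Schwarz inequality,
\[
a^2\le\Bigl(\sum_j|b_j|\prod_{l>j}\|W_l\|_F\Bigr)^2\le E_b\prod_l\bigl(1+\|W_l\|_F^2\bigr)\le E_b\,e^{E_W}.
\]
Thus $a^2-E_b\le a^2(1-e^{-E_W})\le1-e^{-E_W}$. With $\omega(u)=u-1+e^{-u}$, we obtain
\[
\lambda\,\omega(E_W)\le2\Gamma .
\]
The function $\omega$ is increasing on $[0,\infty)$ and satisfies $\omega(u)\ge u^2/3$ on $[0,1]$. In particular $\Gamma>0$. If $\Gamma<1$, then $E_W\ge L\Gamma^{2/L}\ge\Gamma^{1/4}$. Hence $\lambda\Gamma^{1/2}/3\le2\Gamma$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dichotomy}]
We have
\[
\frac{k_{\varepsilon/2}}L\le\frac{L_*+\log(2/\varepsilon)}L+\Bigl(\frac{L_*}L\Bigr)^2\log\frac2\varepsilon .
\]
By enlarging the constant in the hypothesis, we can make both this quantity and $(\ln L)/L$ smaller than any prescribed multiple of $\varepsilon$. Proposition \ref{prop:real} and \eqref{eq:pad} then provide a network of depth $L$ with error $R\le\varepsilon/8$ and energy at most $(1+\varepsilon/8)L$. We compare with this network, and with the constant network equal to the mean label:
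\begin{equation}\label{eq:compare}
\min\mathcal J_\lambda\le(1+\varepsilon/8)\lambda L+\varepsilon/8,\qquad\min\mathcal J_\lambda\le V+\lambda .
\end{equation}
The zero network also gives $\min\mathcal J_\lambda\le1$.

Let $\theta$ be a minimizer for which (a) fails. We claim that
\begin{equation}\label{eq:nontrivial}
\lambda L\le2\qquad\text{and}\qquad\lambda E(\theta)\ge\lambda L-\varepsilon/8 .
\end{equation}
If $\lambda\le L^{-2}$, then $\lambda L\le\varepsilon/8$ and there is nothing to prove. Otherwise, Lemma \ref{lem:gap} and \eqref{eq:amgm} give
\[
E(\theta)\ge L-2\ln(36L^4)\ge(1-\varepsilon/16)L .
\]
Since $\lambda E(\theta)\le1$, both parts of \eqref{eq:nontrivial} follow.

Combining \eqref{eq:compare} and \eqref{eq:nontrivial}, we find
\[
R(\theta)=\min\mathcal J_\lambda-\lambda E(\theta)\le\frac\varepsilon8\lambda L+\frac\varepsilon4\le\frac\varepsilon2 .
\]
This proves the dichotomy.

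Suppose that $\lambda L>V+\varepsilon$ and that (a) fails. Then $\lambda\le2/L\le\varepsilon/4$, and \eqref{eq:nontrivial} gives $\mathcal J_\lambda(\theta)>V+7\varepsilon/8>V+\lambda$. This contradicts \eqref{eq:compare}. Suppose instead that $\lambda L<V-\varepsilon$. Since $V\le1$, \eqref{eq:compare} gives $\min\mathcal J_\lambda<V$. A network satisfying (a) is constant and has $\mathcal J_\lambda\ge V$, so (a) fails and (b) holds.

Finally, the two cases together give $\min\mathcal J_\lambda\ge\min\{V,\lambda L-\varepsilon/8\}$. For $\lambda\le\varepsilon$, \eqref{eq:compare} gives $\min\mathcal J_\lambda\le\min\{V,\lambda L\}+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:denoise}]
A minimizer has $E(\theta)\le1/\lambda=L/\varepsilon$, so its gain is at most $\Gamma=\varepsilon^{-L/2}$. Let $\chi$ be the projection of $\R$ onto $[0,1]$. By Lemma \ref{lem:complexity}(i), the truncation $\bar\phi=\min\{\phi_\theta,1\}$ belongs to the class
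\[
\mathcal F=\{\chi(a+\Gamma g_L):\ 0\le a\le1+\Gamma,\ g_L\text{ scalar and normalized, of width }w\}.
\]
Comparison with the network that computes $f$ gives $\frac1N\sum_i(\bar\phi(x_i)-y_i)^2\le2\varepsilon+s^2$. Expand the square, take expectations and use $2s\le1$. This yields
\[
\EE\,\frac1N\sum_i\bigl(\bar\phi(x_i)-f(x_i)\bigr)^2\le2\varepsilon+\mathfrak R,\qquad\mathfrak R=\frac1N\,\EE\sup_{\varphi\in\mathcal F}\sum_i\xi_i\varphi(x_i).
\]
It remains to show that $\mathfrak R\le\varepsilon$. The hypothesis leaves two cases.

If $L\le2c_\varepsilon\log N$, the contraction inequality \eqref{eq:LT} and Lemma \ref{lem:complexity}(iii) give
\[
\mathfrak R\le\frac{C\,\Gamma L^{3/2}}{\sqrt N}\le CL^{3/2}\bigl(\varepsilon^{-1/2}\,2^{-1/(4c_\varepsilon)}\bigr)^L .
\]
For $c_\varepsilon$ small, this is at most $\varepsilon$ for all $L\ge1$.

If $L\le2c_\varepsilon\sqrt N/w$, we use Lemma \ref{lem:complexity}(ii). It provides an $\varepsilon/2$-cover of $\mathcal F$ by $K$ functions with values in $[0,1]$, where $\ln K\le Cw^2L^2\log(1/\varepsilon)$. The maximal inequality for $K$ sub-Gaussian sums gives
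\[
\mathfrak R\le\frac\varepsilon2+\sqrt{\frac{2\ln K}N}\le\frac\varepsilon2+Cc_\varepsilon\sqrt{\log(1/\varepsilon)},
\]
which is again at most $\varepsilon$ for $c_\varepsilon$ small.
\end{proof}

\section{Further comments and open problems}\label{sec:open}

\noindent\textbf{(1) Sharp constants.} For $L\gg L_M$, Corollary \ref{cor:main} gives the leading term of the cost exactly and the next term up to a constant. The constant is open even for unlimited width. In that case it amounts to finding the exponent of $N$ in the minimal gain.

\smallskip
\noindent\textbf{(2) Exact labels at width two.} When $w=2$, $M>2$ and $L<2N$, our network reaches the labels only within $1/4$. We do not know whether exact memorization of many classes costs more in this range.

\smallskip
\noindent\textbf{(3) Test error and optimization.} Theorem \ref{th:dichotomy} concerns the training error of global minimizers. It does not say whether their overfitting is harmful on new inputs, nor whether gradient methods find them. It does imply that a nonconstant network of such depth that leaves a substantial amount of noise unfitted is not a global minimizer of $\mathcal J_\lambda$ for any $\lambda$.

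\smallskip
\noindent\textbf{(4) Other architectures.} The term $L$ is the cost of carrying one scalar through $L$ ReLU layers. A residual connection carries it for free, while a nonhomogeneous activation such as the GELU, considered in \cite{HZ}, changes the price per layer. The corresponding cost laws remain to be found.

\appendix

\section{Proof of Lemma \ref{lem:store}}\label{app:storage}

The intervals $I_h$ lie in $[2\gamma/3,1-2\gamma/3]$. They have length at least $2\gamma/3$, and their mutual distances are at least $\gamma/3$. Note that $K\le N$.

Suppose that $w\le4$. Let $g(0)=g(1)=0$ and $g(z)=t_hz$ on $I_h$, and interpolate affinely elsewhere. The function $g$ has at most $2K$ knots and slopes bounded by $3/\gamma$. Lemma \ref{lem:near} computes $z+\eta g(z)$ with depth at most $2K+2\le4+400K/w^2$ and excess at most $CN\eta/\gamma$.

Suppose that $w\ge5$, and let $q=\min\{\lfloor w/5\rfloor,N\}$. Divide the intervals into $\lceil K/q^2\rceil$ batches of at most $q^2$ consecutive intervals. We treat each batch with four layers, so the total depth is at most $4+400K/w^2$.

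Fix a batch, and let $J$ be the $\gamma/6$-neighborhood of its convex hull. Divide the batch into at most $q$ groups of at most $q$ consecutive intervals. Let $J_a$ be the convex hull of group $a$. Write $I_{ab}$ for its $b$-th interval and $t_{ab}$ for the corresponding parameter. For $b=1,\dots,q$, define three functions on each $J_a$ by
\[
v_b(z)=t_{ab}z,\qquad l_b(z)=\frac3\gamma(\min I_{ab}-z),\qquad r_b(z)=\frac3\gamma(z-\max I_{ab}).
\]
If group $a$ has fewer than $b$ intervals, set all three equal to zero on $J_a$. Let them vanish outside the interior of $J$, and interpolate affinely on the remaining gaps.

These $3q$ functions are bounded by $3/\gamma$. They share at most $2q+2$ knots $u_j\in[0,1]$, at mutual distances at least $\gamma/6$. Each of them is therefore a linear combination of the functions $\sigma(z-u_j)$, with coefficients bounded by $C\gamma^{-2}$. Set
\[
g(z)=\sum_{b=1}^q\sigma\Bigl(\sigma(v_b(z))-\sigma(l_b(z))-\sigma(r_b(z))\Bigr).
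\]
On $I_{ab}$, the $b$-th term equals $t_{ab}z$. Every other term $b'$ vanishes there, because either $v_{b'}=0$ or $\max\{l_{b'},r_{b'}\}\ge1\ge v_{b'}$. Outside $J$ we have $g=0$.

The formula for $g$ is a network with three hidden layers, of sizes at most $2q+2$, $3q$ and $q$, with biases in the first layer only. Multiply all its weights and biases by $\eta^{1/4}$. By homogeneity it then computes $\eta g$. Add to each hidden layer one neuron that carries $z$ with weight $1$, and let the fourth layer output $z+\eta g(z)$. The width is at most $5q\le w$, and the excess is at most $C\eta^{1/2}q^2\gamma^{-4}$.

Compose these blocks over all batches. A point of $I_h$ is moved by its own batch, by at most $\eta<\gamma/6$. Both before and after this move it lies outside the set $J$ of every other batch, so no other batch affects it. The total excess is at most $C\eta^{1/2}N^3\gamma^{-4}$.

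Since $N\ge2$ and $\gamma=1/(8N^2)$, a large absolute constant $C_1$ makes both excess bounds at most $1$ and ensures $\eta\le\gamma^4/120$. \qed

\section{Proof of Lemma \ref{lem:complexity}}\label{app:complexity}

(i) If some $W_j$ vanishes, then $\phi_\theta$ is constant and we take $g_L=0$. Otherwise, put $\Gamma_j=\prod_{l\le j}\|W_l\|_F$ and
\[
g_j(x)=\frac{x^j(x)-x^j(0)}{\Gamma_j},\qquad A_j=\frac{W_j}{\|W_j\|_F},\qquad\beta_j=\frac{W_jx^{j-1}(0)+b_j}{\Gamma_j}.
\]
The recursion for $g_j$ holds by homogeneity, and $|g_j|\le1$ on the unit ball. For $|s|\le\alpha$, the value $\sigma(s+\beta)-\sigma(\beta)$ does not change when $\beta$ is projected onto $[-\alpha,\alpha]$. We may therefore impose the required bound on each entry of $\beta_j$. Finally, multiply $A_L$ and $\beta_L$ by $\Gamma_L/\Gamma\le1$.

(ii) After padding with zeros, there are at most $w(d+1)+(L-1)w(w+1)\le3w^2L$ parameters. Each $A_j$ and each $\beta_j$ lies in a Euclidean unit ball. In dimension $D$, such a ball has a $\rho/(2L)$-net of at most $(6L/\rho)^D$ points. The function $\sigma(s+\beta)-\sigma(\beta)$ is $1$-Lipschitz in each of its two variables. Replacing all parameters by net points thus adds at most $\rho/L$ to the error at each layer.

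(iii) For $|u|=1$ we have $u\cdot g_r=\sigma(u\cdot g_r+1)-\sigma(1)$, so $F_r\le F_{r+1}$.

We use the following contraction inequality \cite[(4.20)]{LT}. If $\Phi:\R\to\R$ is convex and nondecreasing, $\chi$ is $1$-Lipschitz with $\chi(0)=0$, and $\mathcal T\subset\R^N$ is bounded, then
\begin{equation}\label{eq:LT}
\EE\,\Phi\Bigl(\sup_{t\in\mathcal T}\sum_i\xi_i\chi(t_i)\Bigr)\le\EE\,\Phi\Bigl(\sup_{t\in\mathcal T}\sum_i\xi_it_i\Bigr).
\end{equation}
Factor out the norm of each row of $A_j$. Since the squares of these norms sum to at most $1$,
\[
F_j\le\Xi+Y_j,\qquad Y_j=\sup_{|u|=1,\ |\beta|\le1,\ g_{j-1}}\Bigl|\sum_i\xi_i\,\sigma\bigl(u\cdot g_{j-1}(x_i)+\beta\bigr)\Bigr| .
\]
Let $\nu=2r$. Treat the two signs of the sum separately, and apply \eqref{eq:LT} with $\Phi(s)=\sigma(s)^\nu$ and $\chi=\sigma$. This gives $\EE Y_j^\nu\le2\,\EE(F_{j-1}+\Xi)^\nu$. By the Khintchine and Minkowski inequalities, $\Xi$ and $F_0$ have $L^\nu$ norm at most $\sqrt{\nu N}$. Hence
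\[
\|F_j\|_{L^\nu}\le2^{1/\nu}\bigl(\|F_{j-1}\|_{L^\nu}+2\sqrt{\nu N}\bigr).
\]
After $r$ iterations, $\EE F_r\le\sqrt2\,(2r+1)\sqrt{2rN}\le6r^{3/2}\sqrt N$. \qed

\end{document}
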